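# Dimension-Optimal Online Convex Optimization in Adaptive Linear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of an unknown linear system with Gaussian noise and adversarially chosen convex Lipschitz costs. Cassel, Cohen and Koren gave an efficient algorithm whose regret against strongly stable linear controllers is $\widetilde O(d^{11/2}\sqrt T)$, where $d$ is the sum of the state and control dimensions. We give a polynomial-time algorithm whose regret is $\widetilde O(d\sqrt T)$ with high probability, once $T\ge\widetilde\Omega(d^3)$. We also prove that $\Omega(d\sqrt T)$ is unavoidable, even for a fixed and known cost. The upper bound combines randomized exploration with an online learner that competes with moving comparators as irregular as its own iterates.

## 1 Introduction

We consider a learner who controls the system
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t$$
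without knowing $A_\star$ or $B_\star$. The state $x_t\in\mathbb R^{d_x}$ is observed, $u_t\in\mathbb R^{d_u}$ is the control, and the $w_t$ are i.i.d. Gaussian. After each action, an arbitrary convex cost $c_t$ is revealed and the learner pays $c_t(x_t,u_t)$. Performance is measured by regret against a fixed policy over $T$ rounds. We write $d=d_x+d_u$.

For fixed quadratic costs, efficient $\sqrt T$-regret algorithms are known [11, 16], and so is the optimal dependence on the dimensions [19]. For general convex costs, the $\sqrt T$ rate was obtained for a fixed cost by Plevrakis and Hazan [17], and for stochastic and adversarial costs by Cassel, Cohen and Koren [8, 9]. These guarantees carry large powers of $d$. When $d_x\asymp d_u$, the adversarial bound of [9] is $\widetilde O(R_{\mathcal M}^2d^{9/2}\sqrt T)$, where $R_{\mathcal M}$ is the Frobenius radius of the policy class. Covering the linear controllers takes $R_{\mathcal M}\asymp\sqrt d$, which gives $\widetilde O(d^{11/2}\sqrt T)$. We know of no better published bound for this problem.

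We show that the right answer is $\widetilde\Theta(d\sqrt T)$, and that it is attainable in polynomial time. As in [9], the guarantee holds with high probability, and the states and controls have norm $\widetilde O(d)$. The lower bound uses one known cost. Thus adversarial changes of the cost increase the worst-case regret by at most logarithmic factors.

The optimality concerns $d$ and $T$, in the range $T\ge\widetilde\Omega(d^3)$. We do not optimize the polynomial dependence on the other parameters, or the degree of the running time. Our proof also needs Gaussian noise, whereas the analysis in [9] extends to other known distributions.

**Techniques.** The algorithm of [9] relaxes a nonconvex exploration bonus, and the relaxation loses powers of $d$. We use no bonus. Instead, we run an online learner on a randomly perturbed estimate of the system. Three ingredients make this work.

First, Gaussian noise makes the expected cost of a fixed *feedback controller* affine in the system matrices, up to a second-order error. This holds even for nonsmooth costs.

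Second, we use a multiscale form of gradient descent. Its dynamic regret is bounded by a dyadic energy of the comparator, minus a multiple of the same energy of its own iterates. The learner is therefore an approximate maximizer of a single objective over whole sequences of controllers. The optimal value of that objective is a convex function of the estimation errors.

Third, we split the data into logarithmically many levels. Each level acts on the estimate produced by the level below it, and never reads its own regression targets. Its estimation error is then Gaussian given its regressors, and can be simulated. Convexity shows that the harm done by this error shrinks from one level to the next.

**Related work.** Disturbance-action policies come from [3], and the algebra we use to change models is that of system level synthesis [5]. With adversarial disturbances and unknown dynamics, $T^{2/3}$ regret is attainable for convex costs [13, 20], and $\sqrt T$ for strongly convex costs [18]. Xu [22] treats broad policy classes when the dynamics are known. Our lower bound, like that of [19], hides the good controller in a small perturbation of the system matrices.

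Haar-type measures of comparator variation were introduced to dynamic regret in [23, 14]. The comparator term in Lemma 7 is of that kind. We additionally need the negative term in that lemma, and the stability of the energy under Lipschitz maps. Constraints are handled by the distance penalty of [12].

Our perturbations follow linear Thompson sampling [4] and perturbed-history exploration [15]. Convexity of the optimal value was used to analyze Thompson sampling in [2], and splitting data to restore independence goes back to [6]. For linear bandits with a fixed action set, the extra $\sqrt d$ of Thompson sampling was removed under curvature assumptions in [1], and by new posterior sampling algorithms in [24]. None of these bandit results is used in our proofs.

## 2 Preliminaries

### 2.1 Linear control background

Write $z_t=(x_t;u_t)$ and $\theta_\star=(A_\star\ B_\star)$, so that $x_{t+1}=\theta_\star z_t+w_t$. Unmarked matrix norms are operator norms.

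Following [10], a controller $K$ is *$(\kappa,\gamma)$-strongly stable* if $A_\star+B_\star K=QLQ^{-1}$ with $\|L\|\le1-\gamma$ and $\|K\|,\|Q\|\|Q^{-1}\|\le\kappa$. The class of policies $u_t=Kx_t$ with such $K$ is denoted $\Pi_{\rm lin}$.

### 2.2 Problem setup

In round $t$ the learner sees $x_t$, plays $u_t$, and receives the function $c_t$. If $z_t^\pi$ is the trajectory of a policy $\pi$ under the same noise, then
$$\mathrm{regret}_T(\pi)=\sum_{t=1}^T\big(c_t(z_t)-c_t(z_t^\pi)\big).$$
We take $x_1=0$ and set $z_t=0$, $w_t=0$ for $t\le0$. The assumptions are those of [9]:

- **Costs.** The $c_t$ are convex, $1$-Lipschitz, and fixed in advance.
- **Noise.** The $w_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$, with $\sigma$ known.
- **Stability.** The zero controller is $(\kappa,\gamma)$-strongly stable, and $\|B_\star\|\le R_B$.

Subgradients of revealed costs, and Euclidean projections onto the convex parameter set below, count as basic operations. By rescaling, we take $\sigma=1$ in the algorithm and the proofs.

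### 2.3 Disturbance action policies

For $0<\rho\le\gamma/2$ and $R\ge1$, let $\Pi(\rho,R)$ consist of the policies
$$u_t=\sum_{h\ge0}M_hw_{t-1-h},\qquad \sum_{h\ge0}e^{\rho h}\|M_h\|\le R.$$
A linear policy has $M_h=K(A_\star+B_\star K)^h$. Hence $\Pi_{\rm lin}\subseteq\Pi(\gamma/2,3\kappa^2/\gamma)$, with no dependence on $d$. The disturbance-action class of [9], with memory $H_0$ and radius $R_{\mathcal M}$, lies in $\Pi(\min\{\gamma/2,1/H_0\},\,e\sqrt{H_0}R_{\mathcal M})$.

Throughout, $\Lambda$ denotes a polynomial in $\kappa,\rho^{-1},R_B,R,\log(T/\delta)$ that may change between occurrences. We write $a\lesssim a'$ for $a\le\Lambda a'$. No power of $d$ is hidden in this notation.

**Bounded memory representation.** Fix a memory $H$. We use matrix polynomials $P=\sum_{h<H}P_hq^h$ in the delay $q$, multiplied modulo $q^H$, with the norms
$$\|P\|_\rho=\sum_he^{\rho h}\|P_h\|,\qquad \|P\|_2^2=\sum_h\|P_h\|_F^2.$$
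The first norm is submultiplicative. Also, $\|PP'P''\|_2\le\|P\|_\rho\|P'\|_2\|P''\|_\rho$ and $\|P\|_2\le\sqrt d\,\|P\|_\rho$. Let $\mathcal M_a$ be the set of $d_u\times d_x$ polynomials with $\|M\|_\rho\le aR$.

Under a model $\theta=(A\ B)$, the parameter $M$ produces the noise-to-trajectory response
$$\Phi_\theta(M)=\begin{pmatrix}(I-qA)^{-1}(I+qBM)\\ M\end{pmatrix}.$$
We abbreviate $\Phi_\star=\Phi_{\theta_\star}$. The expected cost of a response $\Phi$ is
$$F_t(\Phi)=\mathbb E\,c_t\Big(\sum_{h<H}\Phi_h\omega_h\Big),\qquad \omega_h\sim\mathcal N(0,I)\text{ i.i.d.}$$
This function is convex and $1$-Lipschitz in $\|\cdot\|_2$.

## 3 Algorithm and Main Result

Let $n$ be the power of $4$ in $[T,4T)$, and set
$$b=\sqrt n,\quad L=\log_2n,\quad H=\lceil\rho^{-1}\log(n^5/\delta)\rceil,\quad \eta=\sqrt{d/n},\quad p_j=\frac{2^{j-1}}{n-1}\ \ (1\le j\le L),$$
$$\alpha=\frac1{256L^3},\quad m=\frac8\alpha,\quad \varsigma=2\log\frac n\delta,\quad \mu=\frac{64\varsigma m}{\alpha},\quad \varepsilon=\Lambda_0\mu n^{-1/4}.$$
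Here $\Lambda_0\lesssim1$ is fixed in Lemma 5. The schedule below is longer than $T$, and the algorithm stops at round $T$. In the analysis we complete the schedule with zero costs.

Time is divided into *slots* of $H+1$ rounds. To play the *controller* $(\theta,M)$ with *dither* $s$ in a slot means to use
$$u_t=\sum_{h<H}M_h\,(x_{t-h}-\theta z_{t-1-h})+v_t. \tag{1}$$
Here $v_t\sim\mathcal N(0,s^2I)$ in the last round of the slot, and $v_t=0$ otherwise. The last round provides the slot's *sample* $(z_t,x_{t+1})$. We call $z_t$ its regressor.

At the start, we draw $n^6$ copies of $(\omega_h)_{h<H}$ and let $\widehat F_t$ be the resulting empirical version of $F_t$. Given models $\theta_1,\theta_2,\dots$, one per slot, the *dyadic learner* uses the losses $\ell_i(M)=\sum_{t\in\text{slot }i}\widehat F_t(\Phi_{\theta_i}(M))$ and computes
$$y_i=-\eta\sum_{I\ni i}\ \sum_{i'\in I,\ i'<i}g_{i'},\qquad M_i=\mathrm{Proj}_{\mathcal M_3}(y_i),\qquad g_i\in\partial\big(\ell_i+G\,\mathrm{dist}(\cdot,\mathcal M_3)\big)(y_i). \tag{2}$$
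The outer sum is over the dyadic subintervals $I$ of $\{1,\dots,n\}$ that contain $i$. The constant $G\lesssim1$ is the Lipschitz bound for $\ell_i$ given by Lemmas 3 and 5. Slots are numbered from the start of the current phase.

> **Algorithm 1.**
>
> *Warm-up.*
>
> - **(a)** Play $\lceil\sqrt{dn}\rceil$ slots with $M=0$ and $s=1$. Let $\theta^{\rm p}$ be the least squares estimate from their samples.
> - **(b)** For each $j=0,\dots,L$, play $b$ slots with $M=0$ and $s=\sqrt d$. Put their samples in a data set $\mathcal D^j$.
> - **(c)** Run (2) with the constant model $\theta^{\rm p}$ for $(L+1)db$ slots, playing $(\theta^{\rm p},M_i)$ with $s=1/n$. Add $db$ of these samples to each $\mathcal D^j$ in turn.
>
> *Main phase.* There are $b$ *blocks* of $b$ slots each. Let $\mathcal D^j_k$ be the content of $\mathcal D^j$ before block $k$. Let $V^j_k=\sum_{z\in\mathcal D^j_k}zz^{\mathsf T}$, and let $\hat\theta^j_k$ be the ordinary least squares estimate from $\mathcal D^j_k$. The estimate $\hat\theta^0=\hat\theta^0_k$ never changes. For $k=1,\dots,b$:
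>
> 1. **Draw** a level $j\sim p$, and a fresh $\tilde w_z\sim\mathcal N(0,I_{d_x})$ for each sample in $\mathcal D^j_k$.
> 2. **Perturb.** For every $k'\le k$, set
> $$\xi_{k'}=\Big(\sum_{z\in\mathcal D^j_{k'}}\tilde w_zz^{\mathsf T}\Big)(V^j_{k'})^{-1},\qquad\theta_{k'}=\hat\theta^{j-1}_{k'}+\mu\xi_{k'}.$$
> If $\|\theta_{k'}-\hat\theta^0\|>\varepsilon$, replace $\theta_{k'}$ by $\hat\theta^0$.
> 3. **Recompute** (2) from scratch over blocks $1,\dots,k-1$, using the model $\theta_{k'}$ in block $k'$.
> 4. **Play** block $k$ by continuing this learner, using the controllers $(\theta_k,M_i)$ and $s=1/n$. Add the new samples to $\mathcal D^j$.

The algorithm performs polynomially many basic operations. Our main result is the following.

**Theorem 1.** *There is $\Lambda=\mathrm{poly}(\kappa,\rho^{-1},R_B,R,\log(T/\delta))$ with the following property. Let $\delta\in(0,1)$ and $T\ge\Lambda d^3$. For every $\pi\in\Pi(\rho,R)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
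$$\mathrm{regret}_T(\pi)\le\Lambda\,\sigma d\sqrt T\qquad\text{and}\qquad\max_{t\le T}\|z_t\|\le\Lambda\,\sigma d.$$
*In particular, this holds for $\pi\in\Pi_{\rm lin}$ with $\Lambda=\mathrm{poly}(\kappa,\gamma^{-1},R_B,\log(T/\delta))$.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $d_x=2d_u$ and $T\ge Cd^2$. There are a convex $1$-Lipschitz cost, used in every round, and a matrix $A_\star$, such that for every algorithm some $B_\star$ and some $\pi\in\Pi_{\rm lin}$ give*
$$\mathbb E\,\mathrm{regret}_T(\pi)\ge c\,\sigma d\sqrt T.$$
*The instance has $\kappa=1$, $\gamma=1/4$ and $R_B=1$. The algorithm may know the cost and $A_\star$, and may use arbitrarily large controls.*

The proofs are in Appendices A and B. The upper bound also holds in expectation: take $\delta=T^{-2}$, switch permanently to zero control if a control would exceed the norm bound, and apply Cauchy–Schwarz on the failure event. For $T<\Lambda d^3$, zero control already has regret $\lesssim\sigma\sqrt d\,T\lesssim\sigma d^2\sqrt T$.

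### 3.1 Prerequisites: a coarse model

The warm-up estimates $\theta_\star$ to accuracy about $n^{-1/4}$, at cost $\widetilde O(d\sqrt n)$. Step (b) excites the control directions. Step (c) lets the noise excite the state directions while paying only $\widetilde O(1)$ regret per round. At this accuracy, effects that are quadratic in the model error total $\widetilde O(d\sqrt n)$. The main phase has to control the linear effects.

### 3.2 Key idea: simulating the estimation error

The perturbation $\xi$ has the same conditional law as the estimation error of level $j$. By acting on an amplified copy of this error, level $j$ visits the controllers that the error could wrongly favor, and collects data about them. This makes its estimate safe for level $j+1$. Low levels act on poor estimates, but they are rarely selected.

### 3.3 Additional challenges

An error can harm the learner through its whole sequence of iterates, so it is not enough to explore good fixed policies. This is the reason for using (2) in place of ordinary gradient descent. Also, random selection of blocks of length $\sqrt n$ could cause fluctuations of order $n^{3/4}$. Lemma 11 shows that such fluctuations are always offset by negative regret.

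## 4 Analysis

We first analyze the algorithm when the samples carry no memory from earlier slots. Appendix A reduces the control problem to this case.

We assume $T\ge\Lambda d^3$, with this $\Lambda$ chosen last and large enough. "With high probability" means with failure probability $O(L\delta/n)$. The constantly many such events below hold together with probability at least $1-\delta$.

### 4.1 Simplified setting: memoryless samples

For a model error $\Delta$, define
$$S_\Delta(N)=N\,(I-q\Delta\Phi_\star(N))^{-1}.$$
The following lemma is proved in Appendix C.

**Lemma 3 (change of model).** *Let $\theta=\theta_\star+\Delta$. The map $S_\Delta$ is a bijection, and*
$$\Phi_\theta(S_\Delta N)=\Phi_\star(N)(I-q\Delta\Phi_\star(N))^{-1}. \tag{3}$$
*There is $\varepsilon_0\ge1/\Lambda$ such that the following hold for $\|\Delta\|\le\varepsilon_0$.*

1. *The affine map $\Phi_\theta$ is $\Lambda$-Lipschitz in $\|\cdot\|_2$, and $\|\Phi_\theta(M)\|_\rho\lesssim1$ on $\mathcal M_5$.*
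2. *On $\mathcal M_5$, both $S_\Delta$ and $S_\Delta^{-1}$ are $2$-Lipschitz in $\|\cdot\|_2$. They move each point by at most $\min\{R,\Lambda\|\Delta\|\}$ in $\|\cdot\|_\rho$.*

The residuals in (1) equal $w_{t-1-h}-\Delta z_{t-1-h}$. A fixed controller $(\theta,M)$ therefore has true response $\Phi_\star(N)$, where $N=M(I-q\Delta\Phi_\star(N))$. That is, $N=S_\Delta^{-1}(M)$. We call $N$ the controller's *true parameter*. Define
$$f_i(N)=\sum_{t\in\text{slot }i}F_t(\Phi_\star(N)),\qquad C(N)=\sum_{h<H}\Phi_\star(N)_h\,\Phi_\star(N)_h^{\mathsf T}.$$

In the simplified setting, playing slot $i$ with true parameter $N_i$ and dither $s$ has the following effects:

1. The learner pays $f_i(N_i)$.
2. A regressor $z\sim\mathcal N\big(0,\,C(N_i)+s^2\,\mathrm{diag}(0,I_{d_u})\big)$ is drawn using fresh randomness.
3. The learner receives the sample $(z,\theta_\star z+w)$, with a fresh $w\sim\mathcal N(0,I)$.

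Fix a comparator $N_\star\in\mathcal M_1$.

**Theorem 4.** *In the simplified setting, with high probability, every model played is within $\varepsilon_0$ of $\theta_\star$, and*
$$\sum_i\big(f_i(N_i)-f_i(N_\star)\big)\lesssim d\sqrt n,$$
*where the sum is over step (c) and the main phase.*

### 4.2 Analysis

Let $\zeta^j=(\hat\theta^j_k-\theta_\star)_{k\le b}$ be the sequence of errors at level $j$. Let $\xi^j=(\xi^j_k)_{k\le b}$ be the sequence in step 2, computed for level $j$ from an extra independent draw of all the $\tilde w_z$. The algorithm never uses this draw. We write $\mathbb E_j$ and $\mathbb P_j$ for expectation and probability over it alone.

The controllers that generate $\mathcal D^j$ depend on the algorithm's random draws, on $\theta^{\rm p}$, on the data of lower levels, and on earlier regressors of level $j$. By induction on the level and on time, none of these depends on the noises $w$ in $\mathcal D^j$. We obtain the following property.

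> **(I)** Condition on the algorithm's draws, on $\theta^{\rm p}$, on all data of levels below $j$, and on all regressors of level $j$. Then $\zeta^j$ and $\xi^j$ have the same centered Gaussian law.

The next lemma collects routine estimates and is proved in Appendix C.

**Lemma 5 (coarse accuracy).** *For a suitable $\Lambda_0\lesssim1$, the following hold with high probability.*

1. *Each $\widehat F_t$ is $2$-Lipschitz, and $|\widehat F_t-F_t|\le1/n$ on $\{\|\Phi\|_2\le n\}$.*
2. *$\|\theta^{\rm p}-\theta_\star\|\lesssim(d/n)^{1/4}$, and $V_1^j\succeq(db/\Lambda)I$ for all $j$.*
3. *For all $j$, $\max_k\|\zeta^j_k\|\le\varepsilon/3$ and $\mathbb P_j(\max_k\|\mu\xi^j_k\|>\varepsilon/3)\le n^{-8}$.*

We work on this event. Step 2 then keeps every main-phase model within $2\varepsilon\le\varepsilon_0$ of $\theta_\star$, so all true parameters lie in $\mathcal M_4$. This last fact uses only the accuracy of $\hat\theta^0$, which is determined by the warm-up.

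We now show that the cost of a fixed controller is nearly affine in the model.

**Lemma 6 (linearization).** *For $N\in\mathcal M_4$ there are matrices $\Gamma_i(N)$ such that $|\langle\Gamma_i(N),\Delta\rangle|\lesssim\|\Delta\Phi_\star(N)\|_2$ for all $\Delta$. Moreover, for $\|\Delta\|\le\varepsilon$,*
$$\Big|\sum_{t\in\text{slot }i}F_t\big(\Phi_{\theta_\star+\Delta}(S_\Delta N)\big)-f_i(N)-\langle\Gamma_i(N),\Delta\rangle\Big|\lesssim d\|\Delta\|^2.$$

*Proof.* Fix $t$ and let $\Phi=\Phi_\star(N)$. The function $\psi(\omega)=c_t(\sum_h\Phi_h\omega_h)$ is $\|\Phi\|_\rho$-Lipschitz. By the Gaussian Poincaré inequality, $\mathrm{Var}\,\psi(\omega)\lesssim1$.

Let $E$ be the $H\times H$ block matrix with $E_{h,h'}=(q\Delta\Phi)_{h'-h}$. It is strictly upper triangular and linear in $\Delta$, and
$$\|E\|_F\le\sqrt H\,\|\Delta\Phi\|_2\lesssim\sqrt d\,\|\Delta\|.$$
By (3), the $t$-th term of the sum equals $\mathbb E\,\psi((I-E)^{-1}\omega)$. Since $\det(I-E)=1$, a change of variables turns this into
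$$\mathbb E[\psi(\omega)e^Y],\qquad Y=\omega^{\mathsf T}E\omega-\tfrac12\|E\omega\|^2.$$

Define $\langle\Gamma_i(N),\Delta\rangle$ as the sum over the slot of $\mathbb E[\psi(\omega)\,\omega^{\mathsf T}E\omega]$. The quadratic form has mean zero and variance at most $2\|E\|_F^2$. Cauchy–Schwarz gives the first claim.

For $\|\Delta\|\le\varepsilon$, our assumption on $T$ makes $\|E\|_F$ smaller than any prescribed absolute constant. The Hanson–Wright inequality [21] shows that $Y$ has subexponential norm $O(\|E\|_F)$. The remainder $e^Y-1-\omega^{\mathsf T}E\omega$ has mean zero, and its absolute value is at most $Y^2e^{|Y|}+\frac12\|E\omega\|^2$. Its $L^2$ norm is therefore $O(\|E\|_F^2)$. Applying Cauchy–Schwarz against $\psi-\mathbb E\psi$ gives the second claim. ∎

For a sequence $\mathbf a=(a_1,\dots,a_n)$, let $\bar a_I$ be its mean on $I$. Define its *energy* by
$$\mathcal E(\mathbf a)=\sum_{I\text{ dyadic}}\mathrm{Var}_I(\mathbf a),\qquad \mathrm{Var}_I(\mathbf a)=\frac1{|I|}\sum_{i\in I}\|a_i-\bar a_I\|_2^2=\frac1{2|I|^2}\sum_{i,i'\in I}\|a_i-a_{i'}\|_2^2.$$
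Then $\sqrt{\mathcal E}$ is a seminorm. Applying a $c$-Lipschitz map to every entry multiplies each $\mathrm{Var}_I$ by at most $c^2$.

**Lemma 7 (dyadic learner).** *For convex $G$-Lipschitz losses and every $\mathbf a\in\mathcal M_3^n$, the iterates (2) satisfy*
$$\sum_{i=1}^n\big(\ell_i(M_i)-\ell_i(a_i)\big)\le\Lambda\sqrt{dn}+\frac{2\,\mathcal E(\mathbf a)}\eta-\frac{\mathcal E(\mathbf M)}{4\eta L^3}.$$
*Their path length inside any dyadic interval $I$ is $\lesssim\eta|I|$.*

*Proof.* The penalized loss at $y_i$ is at least $\ell_i(M_i)$, and at $a_i$ it equals $\ell_i(a_i)$. So the left side is at most $\sum_i\langle g_i,y_i-a_i\rangle$, where $\|g_i\|_2\le2G$. Put $g_I=\sum_{i\in I}g_i$ and $\Omega=\sum_I\|g_I\|_2^2$. Expanding the squares gives
$$\sum_i\langle g_i,y_i\rangle=-\frac\eta2\Omega+\frac\eta2(L+1)\sum_i\|g_i\|_2^2\le-\frac\eta2\Omega+\Lambda\sqrt{dn}.$$

Write $a_i=\sum_{I\ni i}e_I$, where $e_I$ is $\bar a_I$ minus the mean on the parent of $I$, and $e_I=\bar a_I$ at the root. The two children of $I$ contribute at most $2\mathrm{Var}_I(\mathbf a)$ to the sum of squared norms. Hence $\sum_I\|e_I\|_2^2\le9R^2d+2\mathcal E(\mathbf a)$, and
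$$-\sum_i\langle g_i,a_i\rangle=-\sum_I\langle g_I,e_I\rangle\le\frac\eta4\Omega+\frac{9R^2d+2\mathcal E(\mathbf a)}\eta.$$

It remains to show that $\mathcal E(\mathbf M)\le\eta^2L^3\Omega$. For a right child $J$ with sibling $J'$, set $e'_J=-\eta\,\mathrm{depth}(J)\,g_{J'}$, where the root has depth zero. For all other $J$, set $e'_J=0$. Then $y_i=\sum_{J\ni i}e'_J$. By Cauchy–Schwarz,
$$\mathrm{Var}_I(\mathbf y)\le L\sum_{J\subsetneq I}\frac{|J|}{|I|}\|e'_J\|_2^2.$$
Since $\sum_{I\supsetneq J}|J|/|I|\le1$ and projection is $1$-Lipschitz,
$$\mathcal E(\mathbf M)\le\mathcal E(\mathbf y)\le L\sum_J\|e'_J\|_2^2\le\eta^2L^3\Omega.$$
Finally, the path length in $I$ is at most $2\sum_{J\subsetneq I}\|e'_J\|_2\le4\eta GL^2|I|$. ∎

We can now define the objective. For a sequence $\boldsymbol\Delta=(\Delta_k)_{k\le b}$, write $\Delta_i$ for the entry of the block containing slot $i$. With $\lambda=1/(16\eta L^3)$, set
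$$U(\mathbf N;\boldsymbol\Delta)=\sum_{i=1}^n\Big(f_i(N_\star)-f_i(N_i)+\langle\Gamma_i(N_\star)-\Gamma_i(N_i),\Delta_i\rangle\Big)-\lambda\mathcal E(\mathbf N),$$
$$\varphi(\boldsymbol\Delta)=\sup_{\mathbf N\in\mathcal M_4^n}U(\mathbf N;\boldsymbol\Delta).$$
The function $\varphi$ is deterministic. It is convex because $U$ is affine in $\boldsymbol\Delta$. It is nonnegative because the constant sequence $N_\star$ is allowed.

**Lemma 8 (approximate maximization).** *Run (2) with the models $\theta_\star+\Delta_k$, where $\max_k\|\Delta_k\|\le\varepsilon$. The true parameters $\mathbf N$ of its controllers satisfy*
$$U(\mathbf N;\boldsymbol\Delta)\ge\alpha\,\varphi(\boldsymbol\Delta)-\Lambda d\sqrt n.$$

*Proof.* Let $\mathbf a\in\mathcal M_4^n$, and let $\mathbf a'$ be either $(S_{\Delta_i}a_i)_i$ or $(S^{-1}_{\Delta_i}a_i)_i$. For intervals inside a block, Lemma 3 gives $\mathrm{Var}_I(\mathbf a')\le4\mathrm{Var}_I(\mathbf a)$. For the other $b-1$ intervals, it gives $\mathrm{Var}_I(\mathbf a')\le2\mathrm{Var}_I(\mathbf a)+\Lambda d\varepsilon^2$. As $b\varepsilon^2\lesssim1$,
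$$\mathcal E(\mathbf a')\le4\mathcal E(\mathbf a)+\Lambda d. \tag{4}$$

Fix $\mathbf N'\in\mathcal M_4^n$ and take the comparator
$$a_i=(1-\alpha)S_{\Delta_i}N_\star+\alpha S_{\Delta_i}N_i'\in\mathcal M_{2+3\alpha}\subseteq\mathcal M_3.$$
By (4), $\mathcal E(\mathbf a)\le8\alpha^2\mathcal E(\mathbf N')+\Lambda d$ and $\mathcal E(\mathbf M)\ge\mathcal E(\mathbf N)/4-\Lambda d$. Note that $16\alpha^2/\eta=\alpha\lambda$. Lemma 7 and convexity of $\ell_i$ now give
$$\sum_i\big(\ell_i(S_{\Delta_i}N_\star)-\ell_i(M_i)\big)-\lambda\mathcal E(\mathbf N)\ge\alpha\Big[\sum_i\big(\ell_i(S_{\Delta_i}N_\star)-\ell_i(S_{\Delta_i}N'_i)\big)-\lambda\mathcal E(\mathbf N')\Big]-\Lambda\sqrt{dn}.$$
By Lemmas 5 and 6, the left side equals $U(\mathbf N;\boldsymbol\Delta)$ and the bracket equals $U(\mathbf N';\boldsymbol\Delta)$, each up to an error $\lesssim nd\varepsilon^2+1\lesssim d\sqrt n$. Take the supremum over $\mathbf N'$. ∎

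Let $\mathbf N^j$ be the true parameters obtained by running (2) through all $b$ blocks with the models $\hat\theta^{j-1}_k+\mu\xi^j_k$, subject to the replacement rule in step 2. The learner is causal, which gives a second property.

> **(II)** Given the history before block $k$, and given that level $j$ is drawn, the true parameters played in block $k$ have the $\mathbb P_j$-law of the $k$-th block of $\mathbf N^j$.

The next lemma bounds the price of the perturbations.

**Lemma 9 (exploration cost).** *With high probability, for all $j\ge1$,*
$$\mathbb E_j\Big|\sum_i\langle\Gamma_i(N_i^j),\xi^j_i\rangle\Big|\lesssim d\sqrt{n/p_j}.$$

*Proof.* Write $V_k=V_k^j$. For $i$ in block $k$, Lemma 6 gives
$$|\langle\Gamma_i(N_i^j),\xi^j_k\rangle|\lesssim\|\xi_k^jV_k^{1/2}\|\,\sqrt{\mathrm{Tr}\big(V_k^{-1}C(N_i^j)\big)}.$$
The matrix $\xi^j_kV_k^{1/2}$ is standard Gaussian, so its squared norm has mean $O(d)$. By Cauchy–Schwarz, the quantity in the lemma is $\lesssim\sqrt{nd\sum_kY_k}$, where
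$$Y_k=\mathbb E_j\sum_{i\in\text{block }k}\mathrm{Tr}\big(V_k^{-1}C(N_i^j)\big).$$
It suffices to show that $p_j\sum_kY_k\lesssim d$.

Condition on a successful warm-up, and let $\mathbb E_{<k}$ denote expectation given the history before block $k$. Let $Z_k$ be the sum of $z^{\mathsf T}V_k^{-1}z$ over the samples added to $\mathcal D^j$ in block $k$. By (II), $\mathbb E_{<k}Z_k\ge p_jY_k$.

Given also the level and the controllers, $Z_k$ is a positive semidefinite Gaussian quadratic form. Its mean is $\lesssim bd/(db)=1$, and its second moment is at most three times its squared mean. Thus $\mathbb E_{<k}Z_k^2\le\Lambda\,\mathbb E_{<k}Z_k$. With the same $\Lambda$, it follows that
$$\mathbb E_{<k}e^{-Z_k/\Lambda}\le\exp\big(-\mathbb E_{<k}Z_k/(2\Lambda)\big).$$
Markov's inequality for the associated supermartingale gives $p_j\sum_kY_k\lesssim1+\sum_kZ_k$ with high probability.

With high probability, all main-phase regressors satisfy $\|z\|^2\lesssim d$, and then $Z_k\lesssim1$. Since $\det V_{k+1}\ge(1+Z_k)\det V_k$, we get $\sum_kZ_k\lesssim\log(\det V_{b+1}/\det V_1)\lesssim d$. ∎

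We now pass from one level to the next.

**Lemma 10 (contraction across levels).** *With high probability,*
$$\sum_{j=1}^Lp_j\,\mathbb E_jU(\mathbf N^j;0)\ge\frac\alpha2\varphi(0)-\Lambda d\sqrt n.$$

*Proof.* Fix $j\ge1$, and write $\zeta=\zeta^{j-1}$ and $\xi=\xi^j$. By Lemma 5, outside an event of $\mathbb P_j$-probability $n^{-8}$, no model is replaced and Lemma 8 applies to $\zeta+\mu\xi$. The exceptional event contributes $\lesssim1$ in expectation. This follows from Cauchy–Schwarz and the bound $|U|\lesssim n^2(1+\max_k\|\Delta_k\|)$.

We also have $\mathbb E_j\langle\Gamma_i(N_\star),\xi_i\rangle=0$ and $\mu\lesssim1$. Lemma 9 therefore gives
$$\mathbb E_jU(\mathbf N^j;\zeta)\ge\alpha\,\mathbb E_j\varphi(\zeta+\mu\xi)-e_j,\qquad e_j=\Lambda d\sqrt{n/p_j}. \tag{5}$$

*Step 1: the errors become less harmful.* We show by induction that
$$\varphi(\pm m\zeta^j)\le2\varphi(0)+\beta_j,\qquad\text{where }\ \beta_0=\Lambda n\sqrt d,\quad\beta_j=\frac{\beta_{j-1}+e_j}4. \tag{6}$$
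The case $j=0$ follows from the first bound in Lemma 6.

Suppose that (6) holds for $j-1$, and put $P=2\varphi(0)+\beta_{j-1}$. Convexity gives $\varphi(\pm\zeta)\le P$. The left side of (5) is at most $\varphi(\zeta)$, so
$$\mathbb E_j\varphi(\mu\xi/2)\le\tfrac12\mathbb E_j\varphi(\zeta+\mu\xi)+\tfrac12\varphi(-\zeta)\le(P+e_j)/\alpha.$$
Since $\varphi\ge0$, Markov's inequality shows that the closed symmetric convex set
$$\mathcal K=\{\mathbf x:\ \varphi(\pm\mu\mathbf x/2)\le8(P+e_j)/\alpha\}$$
contains $\xi$ with probability at least $3/4$.

Borell's lemma [7] states that if a symmetric convex set $\mathcal K$ has measure $a$ under a log-concave probability measure, then for $\varsigma\ge1$ the complement of $\varsigma\mathcal K$ has measure at most $a((1-a)/a)^{(\varsigma+1)/2}$. Inequality (5) and the induction hypothesis depend only on the variables conditioned on in (I). Hence $\zeta^j\in\varsigma\mathcal K$, except with conditional probability $3^{-\varsigma/2}\le\delta/n$. On that event, convexity gives
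$$\varphi(\pm m\zeta^j)\le\varphi(0)+\frac{2\varsigma m}\mu\cdot\frac{8(P+e_j)}\alpha=\varphi(0)+\frac{P+e_j}4\le2\varphi(0)+\beta_j.$$

*Step 2: performance on the true system.* Keep the notation $\zeta$ and $P$. Since $U$ is affine in its second argument, (6) gives
$$U(\mathbf N^j;\zeta)\le(1-1/m)\,U(\mathbf N^j;0)+P/m.$$
Convexity of $\varphi$ gives
$$\varphi(0)\le\frac{m\varphi(\zeta)+\varphi(-m\zeta)}{m+1}\le\varphi(\zeta)+\frac Pm.$$
By Jensen's inequality, $\mathbb E_j\varphi(\zeta+\mu\xi)\ge\varphi(\zeta)$. Substituting these three bounds in (5),
$$(1-1/m)\,\mathbb E_jU(\mathbf N^j;0)\ge\alpha\varphi(0)-\frac{2P}m-e_j=\frac\alpha2\varphi(0)-\frac\alpha4\beta_{j-1}-e_j.$$
Thus $\mathbb E_jU(\mathbf N^j;0)\ge\frac\alpha2\varphi(0)-\beta_{j-1}-2e_j$.

*Step 3: averaging.* We have $\sum_jp_je_j\lesssim d\sqrt n\sum_j\sqrt{p_j}\lesssim d\sqrt n$. Also, $p_{j+1}\beta_j=\frac12(p_j\beta_{j-1}+p_je_j)$. Hence
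$$\sum_jp_j\beta_{j-1}\le2p_1\beta_0+\sum_jp_je_j\lesssim d\sqrt n.$$
The claim follows. ∎

The last lemma controls the randomness of the block selection. Let $D_k(\mathbf N)=\sum_{i\in\text{block }k}(f_i(N_i)-f_i(N_\star))$.

**Lemma 11 (variance).** *There is $\nu\ge1/(\Lambda\sqrt{dn})$ such that every $\mathbf N\in\mathcal M_4^n$ satisfies $\nu|D_k(\mathbf N)|\le1$ and*
$$\sum_k\big(D_k(\mathbf N)+\nu D_k(\mathbf N)^2\big)\le-\Big(1+\frac\alpha4\Big)U(\mathbf N;0)+\frac\alpha2\varphi(0).$$

*Proof.* Let $r\lesssim\sqrt d$ be the $\|\cdot\|_2$-diameter of $\mathcal M_4$. Choose $Q\lesssim\sqrt{dn}$ such that $Q\ge4\lambda r^2$ and $Q\ge2|D_k(\mathbf N)|$ for all $k$ and $\mathbf N$.

For $i$ in block $k$, set $a_i=\frac12-D_k/Q\in[0,1]$ and $N'_i=N_\star+a_i(N_i-N_\star)$. Only intervals longer than a block contribute to $\mathcal E(\mathbf a)$, and a given block has total weight at most $\frac12+\frac14+\cdots$ in them. Hence $\mathcal E(\mathbf a)\le\sum_kD_k^2/Q^2$. Comparing pairwise differences gives $\mathcal E(\mathbf N')\le2\mathcal E(\mathbf N)+2r^2\mathcal E(\mathbf a)$. By convexity of the $f_i$,
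$$\varphi(0)\ge U(\mathbf N';0)\ge-\frac12\sum_kD_k+\frac1{2Q}\sum_kD_k^2-2\lambda\mathcal E(\mathbf N).$$
With $\nu=\alpha/(4Q)$, this yields
$$\sum_k(D_k+\nu D_k^2)\le\Big(1+\frac\alpha4\Big)\sum_kD_k+\alpha\lambda\mathcal E(\mathbf N)+\frac\alpha2\varphi(0).$$
The claim follows because $-U(\mathbf N;0)=\sum_kD_k+\lambda\mathcal E(\mathbf N)$. ∎

**Proof of Theorem 4.** The accuracy of the models follows from Lemma 5.

For step (c), let $\Delta=\theta^{\rm p}-\theta_\star$. Apply Lemma 7 with the constant comparator $S_\Delta N_\star$, padding the losses with zeros. By (3) and Lipschitz continuity,
$$|\ell_i(S_\Delta N)-f_i(N)|\lesssim\sqrt d\,\|\Delta\|+1/n\qquad(N\in\mathcal M_4).$$
Since $n\ge d^3$, the regret in step (c) is $\lesssim\sqrt{dn}+db\cdot\sqrt d\,(d/n)^{1/4}\lesssim d\sqrt n$.

For the main phase, let $X_k$ be the regret in block $k$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the exponential supermartingale bound gives, with high probability,
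$$\sum_kX_k\le\sum_k\mathbb E_{<k}[X_k+\nu X_k^2]+\frac{\log(n/\delta)}\nu.$$
The last term is $\lesssim\sqrt{dn}$. By (II), Lemma 11 and Lemma 10, the sum of conditional expectations equals
$$\sum_jp_j\,\mathbb E_j\sum_k\big(D_k(\mathbf N^j)+\nu D_k(\mathbf N^j)^2\big)\le-\Big(1+\frac\alpha4\Big)\Big(\frac\alpha2\varphi(0)-\Lambda d\sqrt n\Big)+\frac\alpha2\varphi(0).$$
This is $\lesssim d\sqrt n$ because $\varphi(0)\ge0$. ∎

## Appendix A. Proof of Theorem 1

We first show that the real samples can be coupled with those of Section 4.1. We then decompose the regret and bound the terms caused by memory.

For the analysis, halt the algorithm if it is about to play a model farther than $\varepsilon_0$ from $\theta_\star$. In steps (a) and (b) the model is irrelevant, and we take it to be $\theta_\star$.

### A.1 Preliminaries

**Lemma 12 (stability).** *Until halting,*
$$z_t=\sum_{t'<t}\Psi_{t,t'}w_{t'}+\sum_{t'\le t}\Psi'_{t,t'}v_{t'},\qquad\|\Psi_{t,t'}\|,\ \|\Psi'_{t,t'}\|\lesssim e^{-\rho(t-t')}.$$
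*The coefficients depend only on the controllers used in rounds $t',\dots,t$. If $t$ is in slot $i$, and slots $i-1$ and $i$ use the same model, then*
$$\Big(\sum_{h<H}\|\Psi_{t,t-1-h}-\Phi_\star(N_i)_h\|_F^2\Big)^{1/2}\lesssim\|M_i-M_{i-1}\|_2.$$

*Proof.* On block lower triangular matrices, use the submultiplicative norm $\sup_t\sum_{t'\le t}e^{\rho(t-t')}\|P_{t,t'}\|$. It bounds the operator norm up to a factor $\Lambda$.

The dynamics read $z=\mathsf P_0w+\mathsf Pu$, where $\mathsf P_0$ and $\mathsf P$ have norm $\lesssim1$. Equation (1) reads $u=\mathsf Mw-\mathsf Dz+v$, where $\mathsf M$ has norm $\lesssim1$ and $\mathsf D$ has norm $\lesssim\varepsilon_0$. Take $\varepsilon_0\ge1/\Lambda$ small enough that $\mathsf{PD}$ has norm at most $1/2$. Then, pathwise,
$$z=(I+\mathsf{PD})^{-1}\big((\mathsf P_0+\mathsf{PM})w+\mathsf Pv\big),$$
which proves the decay.

Restriction to an interval of rounds commutes with products and inverses of triangular matrices. This proves the claim about dependence.

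On the interval $[t-H,t]$, replacing $M_{i-1}$ by $M_i$ changes $\mathsf M$ and $\mathsf D$ by $\lesssim\|M_i-M_{i-1}\|_2$ in Frobenius norm. All factors above have operator norm $\lesssim1$, so $\Psi$ changes by the same order. After the replacement the controller is fixed, and its response is $\Phi_\star(N_i)$. ∎

The leading coefficient of $\Phi_\star(N)$ is $(I;N_0)$. Hence, for $N\in\mathcal M_4$ and $a=(a_x;a_u)$,
$$a^{\mathsf T}C(N)a+\|a_u\|^2\ge\|a_x+N_0^{\mathsf T}a_u\|^2+\|a_u\|^2\ge\|a\|^2/\Lambda. \tag{7}$$

The *record* consists of the samples and all the algorithm's random draws other than the dithers. It determines every controller played.

**Lemma 13 (coupling).** *The halted records in the real and simplified settings have total variation distance at most $\delta/n$.*

*Proof.* Condition on the real history up to the beginning of a slot, including its controller. The last vector $z_t$ of the slot depends on $H$ new noises and one new dither. It is Gaussian with exactly the covariance $C=C(N)+s^2\mathrm{diag}(0,I)$ of the simplified setting. The next noise $w_t$ is independent of it.

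By Lemma 12, its conditional mean $\bar z$ satisfies $\mathbb E\|\bar z\|\lesssim de^{-\rho H}$. By (7), $C\succeq I/(\Lambda n^2)$. The two conditional laws of the sample are within total variation distance $\|C^{-1/2}\bar z\|$. Couple them maximally in each of the at most $2n$ slots. The probability of any disagreement is at most $\Lambda n^2de^{-\rho H}\le\delta/n$. ∎

Theorem 4 therefore applies to the controllers played on the real system. In particular, with high probability the algorithm never halts.

With high probability we also have $\|w_t\|\lesssim\sqrt d$ and $\|v_t\|\lesssim s\sqrt d$ for all $t$. Lemma 12 then gives $\|z_t\|\lesssim d$, which is the norm bound in Theorem 1. Similarly, $\|z_t^\pi\|\lesssim\sqrt d$.

### A.2 Regret decomposition

Let $N_\star\in\mathcal M_1$ consist of the first $H$ coefficients of $\pi$. A *run* is either step (c) or one block. With the unlabelled sums taken over all runs,
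$$\mathrm{regret}_T(\pi)=\underbrace{\sum_{t\in\text{(a),(b)}}\big(c_t(z_t)-c_t(z_t^\pi)\big)}_{R_1}+\underbrace{\sum_tc_t(z_t)-\sum_if_i(N_i)}_{R_2}+\underbrace{\sum_i\big(f_i(N_i)-f_i(N_\star)\big)}_{R_3}+\underbrace{\sum_if_i(N_\star)-\sum_tc_t(z^\pi_t)}_{R_4}.$$

Step (a) has $\lesssim\sqrt{dn}$ rounds, each with regret $\lesssim\sqrt d$. Step (b) has $\lesssim\sqrt n$ rounds, each with regret $\lesssim d$. Thus $R_1\lesssim d\sqrt n$. Theorem 4 and Lemma 13 give $R_3\lesssim d\sqrt n$. Since $n<4T$, the following lemma and a union bound complete the proof of Theorem 1.

**Lemma 14 (memory cost).** *With high probability, $R_2+R_4\lesssim d\sqrt n$.*

*Proof.* We may assume that $c_t(0)=0$. The first slots of the $b+1$ runs contribute $\lesssim bd$ to $R_2$.

In every other round, replace $z_t$ by $z_t'=\sum_{h<H}\Psi_{t,t-1-h}w_{t-1-h}$. By Lemma 12, the discarded old inputs and the dithers of size $1/n$ cost $\lesssim\sqrt d$ in total.

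Condition on the history at the start of a run. The costs are fixed in advance, so all controllers of the run are now determined. The vectors $z'_t$ involve only noises drawn during the run. For $t$ in slot $i$, Lemma 12 therefore gives
$$|\mathbb E\,c_t(z_t')-F_t(\Phi_\star(N_i))|\lesssim\|M_i-M_{i-1}\|_2.$$
Apply the path length bound of Lemma 7 separately to the learner of each run. These differences then sum to $\lesssim\eta n=\sqrt{dn}$.

In a run of $\tau$ rounds, $\sum_tc_t(z'_t)$ is a $\Lambda\sqrt\tau$-Lipschitz function of the run's noises. By Gaussian concentration, it is conditionally sub-Gaussian about its mean with variance proxy $\lesssim\tau$. The deviations over all runs thus sum to $\lesssim\sqrt n$ with high probability. This bounds $R_2$.

The response of $\pi$ has coefficients of norm $\lesssim e^{-\rho h}$, and its first $H$ coefficients form $\Phi_\star(N_\star)$. The same truncation and Gaussian concentration give $R_4\lesssim\sqrt n$. ∎

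## Appendix B. Proof of Theorem 2

Notation in this appendix is local. Let $r=d_u$, $\tau=1/(2\sqrt T)$, and $x_t=(s_t;y_t)\in\mathbb R^r\times\mathbb R^r$. The dynamics are
$$s_{t+1}=w'_t,\qquad y_{t+1}=s_t/2+Bu_t+w''_t.$$
The cost is $(\|y\|+p(u))/\sqrt2$, where
$$p(u)=\begin{cases}\tau\|u\|^2/2,&\|u\|\le1/\tau,\\ \|u\|-1/(2\tau),&\text{otherwise.}\end{cases}$$
It is convex and $1$-Lipschitz.

Draw $B=\tau\Xi$, where $\Xi$ has i.i.d. standard Gaussian entries. Call $B$ *admissible* if $\|B\|\le1/4$. We use the standard bound $\mathbb P(\|\Xi\|>2\sqrt r+a)\le e^{-a^2/2}$. For $T\ge64r^2$, it shows that both $\mathbb P(\|B\|>1/4)$ and $\mathbb E(\|B\|-1/4)_+$ are $O(e^{-T/32})$. Below, $o(1)$ refers to $T\to\infty$, uniformly in $r$.

Let $h(a)=\mathbb E\|a+w''\|$. This function is convex, $1$-Lipschitz and $1$-smooth. Define the gain
$$G_t=h(s_t/2)-h(s_t/2+Bu_t)-p(u_t).$$
Up to a constant that does not depend on the policy, $\sqrt2$ times the expected total cost equals $\mathbb E\,p(u_T)-\mathbb E\sum_{t<T}G_t$.

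**The learner gains almost nothing.** For admissible $B$ we have $G_t\le\sqrt T-\frac34\|u_t\|$. So the total gain from the first round with $\|u_t\|>2T^{3/2}$ onward is negative. Playing zero from that round on can only increase the gain on admissible instances. We may therefore assume that $\|u_t\|\le2T^{3/2}$ always.

Let $\widehat B_t$ be the posterior mean of $B$ in round $t$, and let $Z=\mathbb E\sum_{t<T}p(u_t)$. Each row of $B$ has posterior covariance $\tau^2P_t$, where $P_t=(I+\tau^2\sum_{t'<t}u_{t'}u_{t'}^{\mathsf T})^{-1}$. The Sherman–Morrison formula gives
$$\mathrm{Tr}(P_t-P_{t+1})\le\min\{1,\tau^2\|u_t\|^2\}\le2\tau p(u_t).$$
Hence $\mathbb E\|\widehat B_t\|_F^2=r\tau^2\,\mathbb E\,\mathrm{Tr}(I-P_t)\le2r\tau^3Z$.

The vector $g_t=\nabla h(s_t/2)$ has norm at most $1$, has a rotation invariant law, and is independent of $\widehat B_t$. Thus $\mathbb E\|\widehat B_t^{\mathsf T}g_t\|^2\le2\tau^3Z$. By convexity of $h$,
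$$\mathbb E\,G_t\le\mathbb E\big[\|\widehat B_t^{\mathsf T}g_t\|\,\|u_t\|-p(u_t)\big].$$
For $0\le a\le1/2$ we have $a\|u\|-p(u)/2\le a^2/\tau$. For the remaining case, Jensen's inequality gives
$$\mathbb E\big[\|\widehat B_t\|\,\mathbf 1\{\|\widehat B_t\|>\tfrac12\}\big]\le2\,\mathbb E(\|B\|-\tfrac14)_+=O(e^{-T/32}).$$
Consequently,
$$\mathbb E\sum_{t<T}G_t\le2T\tau^2Z-Z/2+o(1)=o(1).$$
Since $|G_t|\le2T^{3/2}(1+\|B\|)$, restricting the expectation to admissible $B$ changes it by $o(1)$.

**A linear policy gains $\Omega(r\sqrt T)$.** If $\|\Xi\|\le4\sqrt r$, use $u_t=-\Xi^{\mathsf T}s_t/(8\sqrt r)$. Otherwise use zero control. In the first case $B$ is admissible. In both cases $\|K\|\le1/2$ and the closed-loop matrix has norm at most $3/4$, so the policy is $(1,1/4)$-strongly stable.

For $t\ge2$, rotation invariance gives $\mathbb E[g_ts_t^{\mathsf T}]=\chi I$. With $a=s_t/2+w_t''$ we have $\mathbb E[s_t\mid a]=2a/5$, so
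$$r\chi=\mathbb E\langle a/\|a\|,s_t\rangle=\tfrac25\,\mathbb E\|a\|\ge\sqrt{r/10}.$$
Now use the smoothness of $h$, the bound $p(u)\le\tau\|u\|^2/2$, and $16\tau r\le1$. Given $\Xi$ with $\|\Xi\|\le4\sqrt r$, they yield
$$\mathbb E[G_t\mid\Xi]\ge\frac{\tau\|\Xi\|_F^2}r\Big(\frac1{8\sqrt{10}}-\frac1{128}-\frac1{128}\Big)\ge\frac{\tau\|\Xi\|_F^2}{50r}.$$
By Cauchy–Schwarz,
$$\mathbb E\big[\|\Xi\|_F^2\,\mathbf 1\{\|\Xi\|\le4\sqrt r\}\big]\ge r^2(1-\sqrt3e^{-r})\ge r^2/3.$$
This policy also has $G_1=0$ and $\mathbb E\,p(u_T)\le\tau r/128$.

The expected regret, integrated over admissible $B$, is therefore at least
$$\frac1{\sqrt2}\Big(\frac{(T-2)\tau r}{150}-\frac{\tau r}{128}-o(1)\Big).$$
This is at least $c\,d\sqrt T$ when $T\ge Cd^2$, and some admissible $B$ attains the bound. ∎

## Appendix C. Technical Lemmas and Proofs

**Proof of Lemma 3.** A polynomial $\Phi=(X;M)$ equals $\Phi_\theta(M)$ exactly when $X-q\theta\Phi=I$. Let $\Phi=(X;N)=\Phi_\star(N)$ and $Y=I-q\Delta\Phi$, which is invertible because $q^H=0$. Then $X-q\theta\Phi=Y$, and multiplying on the right by $Y^{-1}$ proves (3).

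We have $I+q\Delta\Phi Y^{-1}=Y^{-1}$. Hence the map $M\mapsto M(I+q\Delta\Phi_\theta(M))^{-1}$ undoes $S_\Delta$. Exchanging $\theta$ and $\theta_\star$ shows that it is a two-sided inverse.

Strong stability gives $\|(I-qA_\star)^{-1}\|_\rho\le3\kappa/\gamma$. For small $\varepsilon_0$, a Neumann series gives $\|(I-qA)^{-1}\|_\rho\le6\kappa/\gamma$. This proves item 1.

For item 2, write
$$S_\Delta N-N=N\,q\Delta\,\Phi_\star(N)\,Y^{-1}.$$
On $\mathcal M_5$, the factors $N$, $\Phi_\star(N)$ and $Y^{-1}$ are $\lesssim1$ in $\|\cdot\|_\rho$, and are $\Lambda$-Lipschitz functions of $N$ in $\|\cdot\|_2$. So $S_\Delta-\mathrm{id}$ has size and Lipschitz constant $\lesssim\|\Delta\|$. The same argument applies to the inverse. Choosing $\varepsilon_0\ge1/\Lambda$ small enough finishes the proof. ∎

**Proof of Lemma 5.** *Item 1.* With high probability, the empirical second moment of the $n^6$ draws of $\omega$ is at most $4I$. This makes each $\widehat F_t$ $2$-Lipschitz. For a fixed $\Phi$ with $\|\Phi\|_2\le n$, Gaussian concentration gives
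$$\mathbb P\big(|\widehat F_t(\Phi)-F_t(\Phi)|>1/(2n)\big)\le2e^{-n^2/8}.$$
Take a union bound over $t\le T$ and over a $1/(6n)$-net of the ball, whose size is at most $e^{\Lambda d^2}$.

*Item 2.* Consider $k$ independent centered Gaussian vectors in $\mathbb R^d$ whose covariances have norm at most $a$. By Bernstein's inequality and a net of the sphere [21], with high probability their Gram matrix is within $\Lambda a(\sqrt{dk}+d)$ of its mean.

In step (a), the covariance lies between $I$ and $\Lambda I$. The Gram matrix $V$ is therefore at least $\frac12\sqrt{dn}\,I$. Given the regressors, $(\theta^{\rm p}-\theta_\star)V^{1/2}$ is standard Gaussian, so its norm is $\lesssim\sqrt d$. This gives $\|\theta^{\rm p}-\theta_\star\|\lesssim(d/n)^{1/4}$, which is at most $\varepsilon_0$ by our assumption on $T$.

Given $\theta^{\rm p}$ and the $\widehat F_t$, the regressors in $\mathcal D^j_1$ are independent. Those from step (b) contribute at least $db\,\mathrm{diag}(0,I)$ to the mean of $V_1^j$. Adding the $db$ regressors from step (c) and using (7) gives $\mathbb EV_1^j\succeq(db/\Lambda)I$. The deviation from the mean is $\lesssim d\sqrt{db}$. Our assumption on $T$ makes this less than half of the lower bound.

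*Item 3.* Given the regressors, $\xi^j_k(V^j_k)^{1/2}$ is standard Gaussian. Its norm is at most $2\sqrt d+5\sqrt{\log(n/\delta)}$, except with probability $(\delta/n)^{12}$. Since $V_k^j\succeq V_1^j$, this gives $\|\xi^j_k\|\lesssim n^{-1/4}$. By (I), the same holds for $\zeta^j_k$. Take a union bound over $j$ and $k$, and let $\Lambda_0$ be three times the implied factor. ∎
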